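# Projections of the local instrumental variable curve can be harder to estimate than the curve itself

Claude

*Autonomous unpublished manuscript*

## Abstract

The local instrumental variable curve is hard to estimate, so it is often summarized by its projection onto a working model. Kennedy, Lorch and Small showed that the least squares projection can be estimated at the root-$n$ rate, and suggested extending their results to other losses. We find the minimax rate, up to logarithmic factors, for the $L_p$ projection onto polynomials of degree $k\ge1$, for every $p\in[1,\infty]$. We assume bounded outcomes, strong positivity, a polynomial weight, and an $s$-Hölder curve and threshold density, with $s\ge1$ (and $s\ge9/4$ if $2<p<\infty$). Root-$n$ estimation is possible only at $p=2$. Every other projection is at least as hard to estimate as the whole curve, up to logarithms. For all $p<2$ and all large $p$ it is harder by a power of $n$. For example, when $s=3$ the rate is $n^{-1/3}$ for the curve in supremum norm, but $n^{-2/9}$ for the slope of its least absolute deviation line. The lower bounds hold even with a randomized instrument and a known threshold distribution. Doubly robust estimators attain them if the instrument density is known, or under a product condition on the nuisance errors.

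## 1 Introduction

A continuous instrument can identify a whole curve of treatment effects. Under monotonicity each unit has a latent instrument value at which it switches into treatment, and the local instrumental variable (LIV) curve gives the mean effect at each such threshold (Heckman and Vytlacil 1999; Vytlacil 2002). The curve is a ratio of derivatives of regression functions, so nonparametric estimators of it converge slowly.

Kennedy, Lorch and Small (2019) therefore targeted the projection of the curve onto a finite-dimensional working model, as in Neugebauer and van der Laan (2007). For squared error loss they obtained doubly robust, root-$n$ consistent and efficient estimators, and they left other losses to future work. Other losses have real appeal. Absolute error limits the influence of a narrow range of thresholds with extreme effects, while the uniform norm controls the approximation error at every threshold. One might expect any such summary to be no harder to estimate than the curve it summarizes.

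Three lines of work bear on this question without settling it. First, Zeng et al. (2025) give doubly robust nonparametric estimators of the LIV curve itself. A rate for the curve transfers to a projection only through a continuity property of the projection map. Second, Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020) study estimation of $L_p$ norms in Gaussian models, and we borrow their moment-matching method. A norm is a Lipschitz functional, however, so it is never harder to estimate than the function. Third, approximation theorists have long studied the continuity of best approximation (Holmes and Kripke 1968; Kroó 1977, 1978; Kroó and Pinkus 2010), and Meyer et al. (2022) bound the number of function values needed to nearly minimize the $L_p$ loss. These works do not address recovery of the minimizer from noisy data.

In this paper we determine the minimax exponent for every $L_p$ projection onto a polynomial working model of degree at least one, in the Hölder model of Section 2. Least squares turns out to be isolated: the exponent drops from $1/2$ to at most that of the whole curve as soon as $p\ne2$. For $p<2$ and for large $p$ it drops further. To our knowledge these rates are new, and we know of no counterpart even for ordinary regression. Projecting an estimated curve is optimal for $p<2$ and $p=\infty$. For $2<p<\infty$ we construct a bias-corrected estimator, whose analysis also covers losses with non-differentiable curvature.

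## 2 Preliminaries

### 2.1 Data & Notation

The data are $n$ independent copies of $O=(X,Z,A,Y)$, consisting of covariates $X$, an instrument $Z\in[0,1]$, a binary treatment $A$ and an outcome $Y$. Let $\pi(z\mid x)$ be the instrument density, and put

$$\mu(x,z)=\mathbb E(Y\mid X=x,Z=z),\qquad \lambda(x,z)=\mathbb E(A\mid X=x,Z=z),$$

with $m(z)=\mathbb E\,\mu(X,z)$ and $\ell(z)=\mathbb E\,\lambda(X,z)$.

We write $\|g\|$ for the supremum norm on $[0,1]$, $\|g\|_I$ for that on a set $I$, and $\|g\|_q$ for the Lebesgue $L_q$ norm. Unmarked integrals are over $[0,1]$. With $j=\lceil s\rceil-1$, the norm $\|g\|_{C^s}$ is $\max_{i\le j}\|g^{(i)}\|$ plus the Hölder constant of order $s-j$ of $g^{(j)}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed quantities in our assumptions. Throughout, $n$ is large and

$$h=n^{-1/(2s+3)}.$$

### 2.2 Monotonicity & Identification

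**Assumption 1 (Latent Threshold).** There are a threshold $T$ and potential outcomes $Y^0,Y^1$ such that $A=1(Z\ge T)$, $Y=Y^A$, and $(T,Y^0,Y^1)$ is independent of $Z$ given $X$.

Let $f$ be the density of $T$ on $[0,1]$. The LIV curve, without effect modifiers, is $\gamma(t)=\mathbb E(Y^1-Y^0\mid T=t)$. Fix $s\ge1$ and $L\ge3$.

**Assumption 2 (Boundedness and Positivity).** $|Y|\le1$ and $1/L\le\pi\le L$.

**Assumption 3 (Instrumentation and Smoothness).** $f\ge1/L$, $\|f\|_{C^s}\le L$ and $\|\gamma\|_{C^s}\le L$.

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3. On $\mathcal P$ we have $\ell'=f$ and $m'=\gamma f$, which identifies $\gamma$ (Kennedy, Lorch and Small 2019, Theorem 1).

### 2.3 Estimand

The working model is the space $\mathcal Q$ of polynomials of degree at most $k$, for a fixed $k\ge1$. The weight $w$ is a fixed polynomial with $0<w\le1$ on $(0,1)$ and $w(0)=w(1)=0$, such as $t^2(1-t)^2$. Our targets are

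$$\Gamma_p=\arg\min_{Q\in\mathcal Q}\int|\gamma-Q|^p\,wf\quad(1\le p<\infty),\qquad \Gamma_\infty=\arg\min_{Q\in\mathcal Q}\|\gamma-Q\|.$$

The case $p=2$ is the estimand of Kennedy, Lorch and Small. The minimizers are unique, by strict convexity or by the theorems of Jackson ($p=1$) and Chebyshev ($p=\infty$). They satisfy $\|\Gamma_p\|\lesssim\|\gamma\|$. We study

$$R_n(p)=\inf_{\hat\Gamma}\ \sup_{P\in\mathcal P}\ \mathbb E_P\|\hat\Gamma-\Gamma_p\|,$$

where the estimator may use the true $\pi$. Any norm on the $k+1$ coefficients gives the same rate.

## 3 Main Results

For $2<p<\infty$ put

$$\alpha=p-2,\qquad \kappa=\min(p-1,\,3/2),\qquad \sigma=s+\frac{2k+1}{p-2}.$$

The rates below have the form $h^{r_p}=n^{-r_p/(2s+3)}$, where

$$
r_p=\begin{cases}
\max\left\{\dfrac{s(pk+1)}{2k+1},\ s-k\right\}, & 1\le p<2,\\[2ex]
s+3/2, & p=2,\\[1ex]
\min\left\{s,\ \dfrac{\sigma(s+\kappa)}{\sigma+k+\kappa}\right\}, & 2<p<\infty,\\[2ex]
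\dfrac{s^2}{s+k}, & p=\infty.
\end{cases}
$$

The benchmark is $h^s$. Up to a logarithm, the whole curve can be estimated in supremum norm at this rate; see (2).

### 3.1 Minimax Theory

**Theorem 1.** *Let $k\ge1$, $s\ge1$ and $p\in[1,\infty]$, with $s\ge9/4$ if $2<p<\infty$. Then, for some constant $C$,*

$$R_n(p)\gtrsim h^{r_p}(\log n)^{-C}.$$

*The bound already holds on a submodel with no covariates, a uniformly randomized instrument and a known uniform threshold distribution.*

All proofs are in the Supplementary Materials. The constructions behind the slow rates share one idea. We arrange for the projection to be governed by the curve on a short window of width $W$. An undetectable change of size $\delta$ in that window then moves the leading coefficient by $\delta/W^k$.

For $p<2$ the loss is most curved at zero, so we let the working model fit exactly inside the window and badly outside. Such a loss also discounts rare large deviations. This lets us hide a polynomial trend behind sparse spikes, which mask it in the likelihood but barely affect the projection. For $p>2$ the loss is flattest at zero, so we reverse the roles and let the model fit exactly outside the window.

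### 3.2 Proposed Method

Let $(\hat\pi,\hat\lambda,\hat\mu)$ be nuisance estimators built from an independent sample. For a bounded function $g$, the usual doubly robust estimator of $\int gm$ is the sample average

$$\hat m[g]=\mathbb P_n\left[\int g(t)\hat\mu(X,t)\,dt+g(Z)\frac{Y-\hat\mu(X,Z)}{\hat\pi(Z\mid X)}\right].$$

Define $\hat\ell[g]$ likewise from $A$ and $\hat\lambda$. If $g$ vanishes at the ends of its support, then $-\hat m[g']$ estimates $\int gm'$. This use of integration by parts is due to Kennedy, Lorch and Small. For $p=2$ we use their estimator, truncated to a bounded set.

**Pilot estimator.** Cut $[0,1]$ into $\lceil1/h\rceil$ equal cells. On each cell, estimate in this way the least squares projections of $m'$ and $\ell'$ onto polynomials of degree $\lceil s\rceil-1$, with weight $w$ rescaled to the cell. Then choose $(\hat\gamma,\hat f)$ satisfying Assumption 3 so that $(\hat\gamma\hat f,\hat f)$ is closest to these estimates in supremum norm, to within $h^s$.

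**The cases $p<2$ and $p=\infty$.** Let $\hat\Gamma_p$ be the projection computed from $(\hat\gamma,\hat f)$.

**The case $2<p<\infty$.** Compute the pilot on half of the data, and the averages below on the other half. With $\varphi(y)=|y|^{p-1}\operatorname{sign}(y)$, the target is the polynomial $F$ at which the score

$$S(F,Q)=\int\varphi(\gamma-F)\,Q\,wf$$

vanishes for all $Q\in\mathcal Q$. Let $\theta=h^{r_p}(\log n)^{c_*}$ for a large constant $c_*$. For a candidate $F$ and a direction $Q$ with $\|Q\|=\theta$, put

$$u=\hat\gamma-F,\qquad N=\max(|u|,\theta),\qquad G=N^\alpha Qw,\qquad D(F,Q)=\int N^\alpha Q^2w.$$

A first-order correction of the plug-in score involves $G'$, which can be large where $u$ crosses zero. We therefore straighten $G$ where it is steep. Let

$$\beta=\max\{1/s,\ \min(\alpha,1/2)\},\qquad q=1/(1-\beta).$$

Take the maximal dyadic intervals on which the average of $|G'|^q$ exceeds $\|G'\|_q^q/h$. Replace $G$ by its chord on each of them, and call the result $V$. The corrected score is

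$$\hat S(F,Q)=\int\{\varphi(u)Qw-Vu\}\hat f-\hat\ell\Big[\big(V\{u-(p-1)\hat\gamma\}\big)'\Big]-(p-1)\,\hat m[V'].$$

Our estimator is

$$\hat\Gamma_p=\arg\min_F\ \max_Q\ |\hat S(F,Q)|/D(F,Q).$$

Here $F$ ranges over an $n^{-p}$-net of a fixed ball containing all possible targets, and $Q$ over an $n^{-p}$-net of $\{Q\in\mathcal Q:\|Q\|=\theta\}$. Both nets have size polynomial in $n$.

### 3.3 Asymptotic Theory

The plug-in estimator is controlled by a deterministic bound.

**Theorem 2.** *Let $k\ge1$, $s\ge1$ and $p\in[1,2)\cup\{\infty\}$. Suppose $(\gamma,f)$ and $(\tilde\gamma,\tilde f)$ satisfy Assumption 3, with $\|\tilde\gamma-\gamma\|+\|\tilde f-f\|\le\delta\le1$. Then their projections satisfy $\|\tilde\Gamma_p-\Gamma_p\|\lesssim\delta^{r_p/s}$.*

The exponent cannot be increased, since the plug-in estimator would then violate Theorem 1. The case $p=\infty$ is a bound of the kind studied by Kroó (1977), and we claim no novelty for it. The quadratic growth step for $p=1$ is a form of strong uniqueness (Kroó 1978; Kroó and Pinkus 2010).

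For the next result write $\|g\|_{(t)}^2=\int g(x,t)^2\,dP(x)$.

**Theorem 3.** *Let $k\ge1$, $s\ge1$ and $p\in[1,\infty]$, with $s\ge2$ if $2<p<\infty$. Suppose $P\in\mathcal P$ and that:*

*(a) $\hat\lambda$, $\hat\mu$ and $1/\hat\pi$ are bounded by a constant;*

*(b) with probability at least $1-1/n$,*

$$\sup_t\ \|\hat\pi-\pi\|_{(t)}\big(\|\hat\lambda-\lambda\|_{(t)}+\|\hat\mu-\mu\|_{(t)}\big)\lesssim n^{-1/2}.$$

*Then $\mathbb E\|\hat\Gamma_p-\Gamma_p\|\lesssim h^{r_p}(\log n)^C$ for some constant $C$, uniformly over such $P$.*

When $\pi$ is known, both conditions hold with $\hat\pi=\pi$ and $\hat\lambda=\hat\mu=0$. This gives the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 1, $R_n(p)=n^{-r_p/(2s+3)}$ up to logarithmic factors. For every $p\ne2$ we have $r_p\le s$. The inequality is strict exactly when $p<2$, or $p=\infty$, or $2<p<\infty$ and $s(p-2)>\kappa(2+1/k)$.*

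**Remark 1.** These are worst-case rates, and the least favorable curves change with $n$. They do not exclude faster convergence at a particular curve. They also concern the coefficients of the projection, which are what an analyst would report. The plug-in fit always comes within a constant multiple of $\|\hat\gamma-\gamma\|+\|\hat f-f\|$ of the smallest attainable $L_p$ distance.

## 4 Illustration

Table 1 evaluates Corollary 1 at $s=3$.

**Table 1.** The exponent $a$ in the rate $n^{-a}$, when $s=3$.

| Working model | Whole curve | $p=1$ | $p=3/2$ | $p=2$ | $p=3$ | $p=4$ | $p=\infty$ |
|---|---|---|---|---|---|---|---|
| Linear | 1/3 | 2/9 | 5/18 | 1/2 | 1/3 | 9/28 | 1/4 |
| Quadratic | 1/3 | 1/5 | 4/15 | 1/2 | 1/3 | 11/36 | 1/5 |
| Cubic | 1/3 | 4/21 | 11/42 | 1/2 | 1/3 | 13/44 | 1/6 |

Under least squares, adding a coefficient to the working model affects only constants. Under absolute error it changes the exponent. More smoothness does not remove this effect. For $s\ge2k+1$, the least absolute deviation fit has rate $n^{-(s-k)/(2s+3)}$, which is the usual rate for the $k$th derivative of $\gamma$ at a point.

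## 5 Discussion

Within the $L_p$ family, the root-$n$ theory of Kennedy, Lorch and Small cannot be extended uniformly over Hölder classes to any other loss, however large the smoothness index. The obstruction does not come from covariate adjustment or weak instruments, since neither appears in the lower bounds. This gives a statistical reason to prefer least squares when projection coefficients are to be interpreted.

Several questions remain. We have not identified the logarithmic factors, or treated constant working models or effect modifiers. For $2<p<\infty$ we have not determined the rate when $s<9/4$. Our estimators use $s$ and $L$, and the search over nets is meant to show attainability rather than to be practical. Finally, we do not claim that condition (b) is necessary.

## 6 References

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

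DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci.* 75, 4673–4674.

Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa* 12, 1001–1021.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177, 1243–1294.

Heckman, J. J. and Vytlacil, E. J. (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. *Proc. Natl. Acad. Sci.* 96, 4730–4734.

Holmes, R. and Kripke, B. (1968). Smoothness of approximation. *Michigan Math. J.* 15, 225–248.

Kennedy, E. H., Lorch, S. A. and Small, D. S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. *J. R. Stat. Soc. B* 81, 121–143. arXiv:1607.02566.

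Kroó, A. (1977). The continuity of best approximations. *Acta Math. Acad. Sci. Hungar.* 30, 175–188.

Kroó, A. (1978). On the continuity of best approximations in the space of integrable functions. *Acta Math. Acad. Sci. Hungar.* 32, 331–348.

Kroó, A. and Pinkus, A. (2010). Strong uniqueness. arXiv:1001.3070.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Meyer, R. A., Musco, C., Musco, C., Woodruff, D. P. and Zhou, S. (2022). Near-linear sample complexity for $L_p$ polynomial regression. arXiv:2211.06790.

Neugebauer, R. and van der Laan, M. J. (2007). Nonparametric causal effects based on marginal structural models. *J. Statist. Plann. Inference* 137, 419–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. *Econometrica* 70, 331–341.

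Zeng, Z., Levis, A. W., Lee, J., Kennedy, E. H. and Keele, L. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.

---

# Supplementary Materials

## S1 Classical inequalities

We use the following facts (DeVore and Lorentz 1993; Borwein and Erdélyi 1995). Let $Q$ be a polynomial of degree at most $d$, and let $I$ be an interval.

* **Markov.** $\|Q'\|_I\le2d^2\|Q\|_I/|I|$.
* **Remez.** For measurable $E\subset I$, $\|Q\|_E\ge(|E|/4|I|)^d\|Q\|_I$. Hence, for $Q\ne0$, the set $\{t\in I:|Q(t)|\le\epsilon\|Q\|_I\}$ has measure at most $4\epsilon^{1/d}|I|$. Also, for fixed $d$ and $a>0$, $\int_E|Q|^a\gtrsim|E|(|E|/|I|)^{ad}\|Q\|_I^a$.
* **Landau–Kolmogorov.** For $I\subset[0,1]$, integers $j<s$ and $0<x\le|I|$, we have $\|g^{(j)}\|_I\lesssim x^{-j}\|g\|_I+x^{s-j}\|g\|_{C^s}$.
* **Alternation.** $Q\in\mathcal Q$ is the best uniform approximation to a continuous $g\notin\mathcal Q$ if and only if $g-Q$ attains $\pm\|g-Q\|$ with alternating signs at $k+2$ points.

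Let $\varphi(y)=|y|^{p-1}\operatorname{sign}(y)$, with the convention $0^0=0$ when $p=1$. For $p\le2$ we have $|\varphi(a)-\varphi(a-b)|\le2|b|^{p-1}$. For $p>2$,

$$\{\varphi(a)-\varphi(a-b)\}\,b\asymp(|a|+|b|)^\alpha b^2.\tag{S1}$$

## S2 Proof of Theorem 1

### S2.1 The submodel

Let $Z$ be uniform on $[0,1]$ and independent of $(T,Y^0,Y^1)$. Let $T$ be uniform on $[-1,2]$, let $Y^0=0$, and let $Y^1\in\{-1,1\}$ have conditional mean $\gamma(T)1(0\le T\le1)$. If $\|\gamma\|_{C^s}\le1/2$, the resulting law $P_\gamma$ lies in $\mathcal P$, with $f=1/3$ and

$$P_\gamma(A=1,Y=\pm1\mid Z=z)=\frac16\Big(1+z\pm\int_0^z\gamma\Big).$$

Each construction below perturbs a base curve $\gamma_0$ with $\|\gamma_0\|_{C^s}\le1/4$ by a function whose $C^s$ norm tends to zero. All the laws therefore belong to $\mathcal P$.

**Lemma 1.** *Let $e_1,\dots,e_J$ be supported on non-overlapping intervals of length $x$, with $\int e_i=0$ and $\|e_i\|\le a$. Put $v=na^2x^3$.*

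*(a) $\chi^2(P^n_{\gamma_0+e_1},P^n_{\gamma_0})\le e^v-1$.*

*(b) Let $\gamma=\gamma_0+\sum_i\xi_ie_i$, with the $\xi_i$ drawn independently from $\nu$ or from $\nu'$. Suppose these laws on $[-1,1]$ share their first $K\ge1$ moments, and $v\le1$. Then the two mixtures of $P_\gamma^n$ are within $J/\sqrt{K!}$ in total variation.*

*Proof.* We have $dP_\gamma/dP_{\gamma_0}=1+\sum_i\xi_i\Lambda_i$, where

$$\Lambda_i=\frac{AY\int_0^Ze_i}{1+Z+Y\int_0^Z\gamma_0}.$$

The variable $\Lambda_i$ vanishes unless $Z$ is in the $i$th interval, and $|\Lambda_i|\le ax$. Under $P_{\gamma_0}$ it has mean zero given $Z$, and $\mathbb E\Lambda_i^2\le v/n$. This proves (a).

For (b), condition on the instruments. Both mixtures are then products over the intervals, so their distance is at most the sum of the distances for each interval. The likelihood ratio for interval $i$ is $\sum_j(\mathbb E\xi^j)H_j$, where $H_j$ is the $j$th elementary symmetric polynomial in $\Lambda_i(O_1),\dots,\Lambda_i(O_n)$. The $H_j$ are orthogonal under $P^n_{\gamma_0}$, and $\mathbb EH_j^2\le v^j/j!$. By Cauchy–Schwarz, each interval contributes at most $(\sum_{j>K}1/j!)^{1/2}\le1/\sqrt{K!}$. ∎

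We always take $K=\lceil\log n\rceil$ and $J\le n$, so the bound in (b) tends to zero.

We use the standard reduction to testing (Tsybakov 2009, Section 2.7.4). Suppose two priors give mixtures whose total variation distance tends to zero. Suppose also that, with probability tending to one, a fixed Lipschitz functional of $\Gamma_p$ is at most $a$ under one prior and at least $a+\theta$ under the other. Then $R_n(p)\gtrsim\theta$.

For $p=2$ it suffices to compare $\gamma=0$ with $\gamma=(t-1/2)/(\sqrt n\log n)$.

The next lemma supplies base curves whose projection is exactly zero.

**Lemma 2.** *Let $p<\infty$, and let $b\ge0$ be continuous and not identically zero. Let $U$ minimize $\int|U|^pb^{p-1}w$ over monic polynomials of degree $k+1$. Then, in the submodel, $bU$ has projection zero. Moreover $U$ has $k+1$ simple zeros, all interior to the convex hull of the support of $b$.*

*Proof.* The first-order condition for $U$ is $\int\varphi(bU)Rw=0$ for all $R\in\mathcal Q$. By convexity, zero is the projection of $bU$. If $U$ had at most $k$ sign changes in the stated interval, an $R$ with the same sign changes would violate this condition. ∎

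If the weights $b^{p-1}w$ converge in $L_1$ and the limiting problem has a unique minimizer, then the polynomials $U$ converge to it, by compactness. This applies to each limit taken below.

### S2.2 The case $1\le p<2$

**Base curve.** Fix $t_0\in(0,1)$ such that the polynomial of Lemma 2 for $b=|t-t_0|^s$ does not vanish at $t_0$. Any small $t_0$ works, because the limiting polynomial as $t_0\downarrow0$ has all its zeros in $(0,1)$.

For $W\to0$, let $\mathcal W=[t_0-W,t_0+W]$ and $b=(|t-t_0|-W)_+^s$. Put $\gamma_0=c_0bU$ for a small constant $c_0$. The zeros of $U$ stay away from each other and from $t_0$. Hence $|\gamma_0|\gtrsim b$ on a fixed neighborhood of $t_0$. Outside that neighborhood, $|\gamma_0|$ is at least a constant times the distance to the nearest zero of $U$.

**When the projection follows the window.** Let $Q_1=\theta(t-t_0)^k$ and $\delta=\theta W^k$, and suppose

$$\delta^{2-p}W^{-2k-1}\Big(1+\int_W^1y^{2k-s(2-p)}dy\Big)\to0.\tag{S2}$$

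We claim that there is a constant $\epsilon>0$ with the following property. If $e$ is supported in $\mathcal W$ and

$$\int_{\mathcal W}|e-Q_1|^{p-1}\le\epsilon W\delta^{p-1},\tag{S3}$$

then the coefficient of $t^k$ in the projection of $\gamma_0+e$ is at least $\theta/2$. The same proof, with $-Q_1$, shows that for $\gamma_0-e$ this coefficient is at most $-\theta/2$.

To prove the claim, put

$$\Delta_t(y)=|\gamma_0(t)+y|^p-|\gamma_0(t)|^p-p\varphi(\gamma_0(t))y\ \ge0.$$

By the first-order condition in Lemma 2, the projection minimizes $\int\Delta_t(e-Q)w$. Separating the cases $|y|\le|\gamma_0|/2$ and $|y|>|\gamma_0|/2$ gives

$$\Delta_t(y)\lesssim\min\{|y|^p,\ |\gamma_0(t)|^{p-2}y^2\}.$$

We first bound the cost of $Q_1$ outside $\mathcal W$. Fix $\eta\in(0,1)$.

* The points with $W<|t-t_0|\le(1+\eta)W$ contribute $O(\eta W\delta^p)$.
* The rest of the fixed neighborhood contributes at most $C_\eta\theta^2\int_W^1y^{2k-s(2-p)}dy$.
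* All other points contribute $O(\theta^2)$. For $p>1$ this holds because $|\gamma_0|^{p-2}$ has bounded integral there. For $p=1$ it holds because $\Delta_t(y)\le2|y|\,1(|\gamma_0(t)|<|y|)$.

Since $\eta$ is arbitrary, (S2) shows that the total is $o(W\delta^p)$.

Now let $Q\in\mathcal Q$ have coefficient of $t^k$ below $\theta/2$, and put $R=Q-Q_1$. Markov's inequality gives $\|R\|_{\mathcal W}\gtrsim\delta$. On $\mathcal W$ we have $\Delta_t(y)=|y|^p$ and $w\asymp1$. Integrating the bound on $\varphi$ in Section S1 gives

$$|a-R|^p-|a|^p\ge|R|^p-2p|a|^{p-1}|R|.$$

Take $a=e-Q_1$. The cost of $Q$ on $\mathcal W$ then exceeds that of $Q_1$ by at least

$$cW\|R\|_{\mathcal W}^p-C\epsilon W\delta^{p-1}\|R\|_{\mathcal W}\gtrsim W\delta^p,$$

provided $\epsilon$ is small. The cost of $Q$ outside $\mathcal W$ is nonnegative. So $Q$ is not the minimizer, which proves the claim.

**Perturbations.** Cut $\mathcal W$ into $J$ cells $I_i$ of length $x$, with left endpoints $a_i$. Let $\chi_i$ be a rescaled smooth cutoff, supported inside $I_i$ and equal to one except on two end pieces of length $\eta_0x$, with $|\chi_i'|\lesssim1/(\eta_0x)$. Define

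$$e_i(t)=\frac{d}{dt}\Big\{\chi_i(t)\int_{a_i}^tQ_1\Big\}.$$

Then $\int e_i=0$. Also $e_i=Q_1$ on the middle of $I_i$, and $|e_i-Q_1|\lesssim\delta/\eta_0$ on the end pieces. Hence

$$\int_{I_i}|e_i-Q_1|^{p-1}\le C\eta_0^{2-p}x\delta^{p-1}\le\epsilon x\delta^{p-1}/4\tag{S4}$$

for a small fixed $\eta_0$. Moreover $\|e_i^{(j)}\|\lesssim\delta x^{-j}$, so $\|\sum_ic_ie_i\|_{C^s}\lesssim\delta x^{-s}\max_i|c_i|$.

**High smoothness: $s(2-p)\ge2k+1$.** Here $r_p=s-k$. Take $W=h$, $J=1$ and $\delta=h^s(\log n)^{-2/(2-p)}$. The left side of (S2) is $O\{(\delta/h^s)^{2-p}\log n\}=o(1)$, and (S3) follows from (S4). By Lemma 1(a), the curves $\gamma_0\pm e_1$ are asymptotically indistinguishable. Thus $R_n(p)\gtrsim\theta=\delta h^{-k}$, as required.

**Low smoothness: $s(2-p)<2k+1$.** Take

$$M=K^{3/(2-p)},\qquad \delta=\frac{h^s}{M\log n},\qquad W=\delta^{(2-p)/(2k+1)}\log n,\qquad J=\lceil W/h\rceil.$$

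Then $W\to0$, $W/h\to\infty$ and $x\asymp h$. The integral in (S2) is bounded, so (S2) holds.

For an odd polynomial $g$ of degree at most $K$, Markov's inequality gives $|g(1/M)|\le(K^2/M)\|g\|_{[-1,1]}$. By the Hahn–Banach theorem, a signed measure on $[-1,1]$ of total variation at most $K^2/M$ integrates every such $g$ to $-g(1/M)$. Reflecting its negative part about zero gives a positive measure with the same property. Add a unit atom at $1/M$ and normalize. The resulting law $\nu$ has vanishing odd moments through order $K$, and $\nu(\xi\ne1/M)\le K^2/M$.

Let $e=\sum_iM\xi_ie_i$ with independent $\xi_i\sim\nu$. Since $\nu$ and its reflection share $K$ moments, Lemma 1(b), applied to the functions $Me_i$, shows that the mixtures for $\gamma_0+e$ and $\gamma_0-e$ are asymptotically indistinguishable.

By (S4), the cells with $\xi_i=1/M$ contribute at most $\epsilon W\delta^{p-1}/2$ to (S3). The expected contribution of the other cells is

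$$O\{(K^2/M)\,W(M\delta)^{p-1}\}=O(W\delta^{p-1}/K).$$

So (S3) holds with probability tending to one, and $R_n(p)\gtrsim\delta W^{-k}$. Up to logarithms this is $h^{s(pk+1)/(2k+1)}$.

### S2.3 The case $2<p<\infty$

We prove the bound with exponent $\sigma(s+\kappa)/(\sigma+k+\kappa)$ for all such $p$, and the bound with exponent $s$ when $p$ is not an even integer. This suffices. For even $p\ge4$ we have $s\alpha\ge9/2\ge\kappa(2+1/k)$, so the first exponent is at most $s$.

**The first bound.** Put

$$W=h^{(s+\kappa)/(\sigma+k+\kappa)},\qquad \varepsilon=W^{\sigma+k}/\log n,\qquad y=(t-1/2)/W,$$

and let $\mathcal W=\{t:|y|\le1\}$. Note that $h/W\to0$. Let $b(y)$ be smooth and positive exactly on $(-1,1)$. Let $U$ be the polynomial of Lemma 2, scaled to be monic in $y$, and put $\gamma_0=c_0W^sb(y)U(y)$. Its projection is zero. As a polynomial in $y$, $U$ converges to a limit with $k+1$ simple zeros in $(-1,1)$.

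Define

$$\langle g_1,g_2\rangle=W^{-s\alpha-1}\int|\gamma_0|^\alpha g_1g_2\,w.$$

On polynomials in $y$ of degree at most $k$, this converges to a fixed inner product. Its norm is therefore equivalent to $\|\cdot\|_{\mathcal W}$.

We will construct $e$ and $Q_1\in\mathcal Q$ with the following properties:

* $\|e\|=o(W^s)$, and $|e|\lesssim\varepsilon$ outside $\mathcal W$;
* $\|Q_1\|_{\mathcal W}\lesssim\varepsilon$, and the coefficient of $y^k$ in $Q_1$ has modulus of order $\varepsilon$;
* with $a=\gamma_0+e-Q_1$, uniformly over $R\in\mathcal Q$,

$$\Big|\int_{\mathcal W}\varphi(a)Rw\Big|=o(W^{s\alpha+1}\varepsilon)\,\|R\|_{\mathcal W}.\tag{S5}$$

Suppose this is done. Outside $\mathcal W$, Remez's inequality gives $|a|\lesssim\varepsilon W^{-k}$ and $|R|\lesssim W^{-k}\|R\|_{\mathcal W}$. Since $\sigma\alpha=s\alpha+2k+1$,

$$(\varepsilon W^{-k})^{\alpha+1}W^{-k}=W^{s\alpha+1}\varepsilon(\log n)^{-\alpha}.$$

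So (S5) also holds for the integral over $[0,1]$. Write the projection of $\gamma_0+e$ as $Q_1+R$. Its first-order condition and (S1) give

$$\int\varphi(a)Rw=\int\{\varphi(a)-\varphi(a-R)\}Rw\gtrsim\int_{\mathcal W}|a|^\alpha R^2\gtrsim W^{s\alpha+1}\|R\|_{\mathcal W}^2.$$

Hence $\|R\|_{\mathcal W}=o(\varepsilon)$. The coefficient of $t^k$ in the projection then has modulus of order $\varepsilon W^{-k}=W^\sigma/\log n$, which is the required separation.

*Construction for $p\ge5/2$.* Take $Q_1=\varepsilon y^k$ and $e=\varepsilon B(y)$. Here $B$ is smooth, is supported in $[-2,2]$, has integral zero, and equals $y^k$ on $[-1,1]$. Then $a=\gamma_0$ on $\mathcal W$, so the left side of (S5) is zero. Since $\kappa=3/2$, we have $n\varepsilon^2W^3=(\log n)^{-2}$, and Lemma 1(a) applies.

*Construction for $2<p<5/2$.* Now $\kappa=1+\alpha$. The degree-$k$ orthogonal polynomial of the limiting inner product has only $k$ zeros. We may therefore choose a zero $t_*$ of $U$ whose limit, in the coordinate $y$, is not one of them. Let

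$$e=\delta B\{(t-t_*)/h\},\qquad \delta=h^s/\log n,$$

where $B$ is smooth and compactly supported, with $\int_{\mathbb R} B=0$ and $\int_{\mathbb R}|x|^\alpha B(x)\,dx\ne0$. Lemma 1(a) applies because $n\delta^2h^3\to0$.

The zero is simple, so $\gamma_0(t_*+hx)=cW^s(h/W)x\{1+o(1)\}$ with $c\ne0$. Also $\delta(h/W)^{1+\alpha}=\varepsilon$. Therefore

$$\langle e,R\rangle=\varepsilon\{c'R(t_*)+o(1)\|R\|_{\mathcal W}\},\qquad c'\ne0.$$

Let $Q_1$ be the orthogonal projection of $e$ onto $\mathcal Q$ for this inner product. The last display and the choice of $t_*$ give the required size of $Q_1$ and of its leading coefficient.

For (S5), expand $\varphi(a)$ about $\gamma_0$. The constant term integrates to zero by Lemma 2, and the linear term by the choice of $Q_1$. The remainder is $O(|e-Q_1|^{1+\alpha})$, whose integral over $\mathcal W$ is $O(h\delta^{1+\alpha}+W\varepsilon^{1+\alpha})$. Dividing by $W^{s\alpha+1}\varepsilon$ leaves

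$$O\{(h/W)^{(s-1)\alpha}+(\varepsilon/W^s)^\alpha\}=o(1).$$

**The second bound.** Let $p$ not be an even integer, so that $\varphi$ is not a polynomial. We first show that its uniform distance on $[-1,1]$ from polynomials of degree $K$ is at least $K^{-C}$.

Fix an integer $j>p$. Some $j$th finite difference of $\varphi$ is nonzero. By homogeneity, for small $x$ there is one with step $x$, nodes in $[-1,1]$, and modulus $cx^{p-1}$. For a polynomial of degree $K$ bounded by $2$, the same difference is at most $2(xK^2)^j$, by Markov's inequality. Taking $x$ to be a large negative power of $K$ proves the assertion.

By Hahn–Banach, some signed measure of total variation one annihilates these polynomials and integrates $\varphi$ to at least $K^{-C}$. Reflect its negative part. This gives a probability law $\nu$ with vanishing odd moments through order $K$ and $\int\varphi\,d\nu\ge K^{-C}$. Let $\nu'$ be its symmetrization.

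Choose a smooth $B$ supported in $(0,1)$ with $\int B=0$ and $\int\varphi(B)\ne0$. Two disjoint rescaled copies of one bump, with opposite signs, equal areas and different widths, will do. Let $B_i$ be copies of $B$ on $\lceil1/h\rceil$ equal cells, and put $\gamma=\delta\sum_i\xi_iB_i$ with $\delta=h^s/\log n$. Lemma 1(b) applies to $\nu$ and $\nu'$.

The scores $S_j=\int\varphi(\gamma)t^jw$, for $0\le j\le k$, have standard deviation $O(\delta^{p-1}\sqrt h)$ under both priors. They have mean zero under $\nu'$, while $|\mathbb ES_0|\gtrsim\delta^{p-1}K^{-C}$ under $\nu$. For all $R\in\mathcal Q$,

$$\int\varphi(\gamma)Rw=\int\{\varphi(\gamma)-\varphi(\gamma-\Gamma_p)\}Rw.$$

Taking $R=\Gamma_p$ and using (S1) gives $\|\Gamma_p\|^{p-1}\lesssim\max_j|S_j|$. So $\|\Gamma_p\|=O_{\mathbb P}(\delta h^{1/(2p-2)})$ under $\nu'$. Taking $R=1$ gives $|S_0|\lesssim\delta^{p-2}\|\Gamma_p\|$. So $\|\Gamma_p\|\gtrsim\delta K^{-C}$ under $\nu$, with probability tending to one. Hence $R_n(p)\gtrsim\delta K^{-C}$.

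### S2.4 The case $p=\infty$

Let $W=h^{s/(s+k)}$ and $E=c_0W^s\asymp h^{r_\infty}$. Let $0\le B\le1$ be smooth, supported in $[1/4,3/4]$, and equal to one on $[1/3,2/3]$. By alternation, the curve

$$\gamma_0(t)=E\sum_{j=0}^{k+1}(-1)^jB(t/W-j)$$

has projection zero. Let $e$ be a rescaled smooth bump with integral zero, supported on an interval of length $h$ in the first plateau, with $\max e=\|e\|=\delta=h^s/\log n$. Lemma 1(a) applies to $\gamma=\gamma_0+e$.

Let $Q$ be the projection of $\gamma$, and let $E'=\|\gamma-Q\|\ge E-\delta$. If $\|Q\|\ge E/4$ we are done. Otherwise $\gamma$ has the sign of $\gamma-Q$ at each of $k+2$ alternation points, so each bump contains one of them.

Let $E_j$ be the maximum of $|\gamma|$ on bump $j$, so that $E_0=E+\delta$ and $E_j=E$ for $j\ge1$. The function $(-1)^jQ$ is at most $E_j-E'$ at the alternation point, and at least $E_j-E'$ where $|\gamma|$ is maximal on that bump. It therefore equals $E_j-E'$ at some point $t_j$ of bump $j$. These points have spacings of order $W$.

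The divided difference of $Q$ on all $k+2$ points vanishes. Thus $\sum_jc_j(E_j-E')=0$ for positive weights $c_j$ of a common order, and so $E'-E\asymp\delta$. The values $Q(t_1),\dots,Q(t_{k+1})$ then alternate in sign with modulus of order $\delta$. Their divided difference is the leading coefficient of $Q$, and it has modulus of order $\delta W^{-k}=h^{r_\infty}/\log n$. ∎

## S3 Proof of Theorem 2

Put $e=\tilde\gamma-\gamma$, $Q=\tilde\Gamma_p-\Gamma_p$ and $\theta=\|Q\|$, and assume $\theta>0$. The residuals $u=\gamma-\Gamma_p$ and $v=\tilde\gamma-\tilde\Gamma_p$ have bounded $C^s$ norms, and $u-v=Q-e$.

**First bound for $p<2$.** Let $\delta_1=\|e\|$ and $\delta_2=\|\tilde f-f\|$. We show that

$$\theta\lesssim\delta_2+\delta_1^{(pk+1)/(2k+1)}.\tag{S6}$$

We may assume that $\theta$ exceeds a large multiple of $\delta_1$. The first-order conditions are

$$\int\varphi(u)Rwf=\int\varphi(v)Rw\tilde f=0\qquad(R\in\mathcal Q).$$

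When $p=1$, the symbols $\varphi(u)$ and $\varphi(v)$ here denote suitable subgradients, which take values in $[-1,1]$ where the residual vanishes. Define

$$D=\int_{|Q|\ge2\delta_1}\{\varphi(u)-\varphi(v)\}\,Q\,wf.$$

The integrand is nonnegative on this set. On the complement it is $O(\delta_1^p)$, and the complement has measure $O\{(\delta_1/\theta)^{1/k}\}$ by Remez's inequality. Taking $R=Q$ gives

$$D\lesssim\delta_2\theta+\delta_1^p(\delta_1/\theta)^{1/k}.$$

So (S6) follows once we show $D\gtrsim\theta^2$. For $p>1$ this is immediate, since $\varphi'$ is bounded below on bounded sets and $(u-v)Q\ge Q^2/2$ on the domain of integration.

For $p=1$, fix a small $\epsilon>0$ and let

$$E=\{|Q|\le\epsilon\theta\}\cup[0,\epsilon]\cup[1-\epsilon,1].$$

Since $Q^2$ has at most $k$ local minima when $Q$ is not constant, $[0,1]\setminus E$ has at most $k+1$ components. Consider one on which $Q>0$; if $Q<0$, exchange the roles of $u$ and $v$. On this component $u-v\ge\epsilon\theta/2$.

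Suppose it contains a point with $u\le0$ and a point with $v\ge0$. Since $u$ is Lipschitz, we have $0<u<\epsilon\theta/2$ on a subinterval of length $\gtrsim\theta$. There $v<0<u$, and so $D\gtrsim\theta^2$.

If this happens on no component, then on each component one of $u,v$ has a constant nonzero sign. Choose $R\in\mathcal Q$ with $\|R\|=1$ having these signs, by placing at most $k$ roots between the components. Off $E$ we have $\varphi(u)R\ge|R|-|\varphi(u)-\varphi(v)|$. Hence

$$0=\int\varphi(u)Rwf\ \ge\ \int|R|wf-2\int_Ewf-\frac{D}{\epsilon\theta}.$$

The first term on the right is bounded below, and $|E|\le4\epsilon^{1/k}+2\epsilon$. For small $\epsilon$ we get $D\gtrsim\theta\gtrsim\theta^2$.

**Second bound for $p<2$.** It remains to show $\theta\lesssim\delta^{1-k/s}$ when $s>k$. By (S6) with $\delta_1=0$ and the triangle inequality, we may assume $\tilde f=f$.

Let $p>1$. The continuous function $\varphi(u)-\varphi(v)$ is orthogonal to $\mathcal Q$ with weight $wf$, so it has at least $k+1$ zeros. Thus $Q$ interpolates $e$ at $k+1$ points. Newton's formula and the Landau–Kolmogorov inequality give

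$$\theta\le\sum_{j\le k}\|e^{(j)}\|/j!\lesssim\delta^{1-k/s}.$$

This bound does not depend on $p$. By uniqueness and compactness, $\Gamma_p\to\Gamma_1$ as $p\downarrow1$, and likewise for $\tilde\Gamma_p$. So it also holds at $p=1$.

**The case $p=\infty$.** Let $E=\|u\|$. Then $\|v\|\le E+\delta$, so $\theta\le2E+2\delta$. Suppose $E>0$, and let $t_0<\dots<t_{k+1}$ be alternation points of $u$, with signs $\varsigma_j$. The Lipschitz constant of $u$ is $O(E^{1-1/s})$, so their spacings are $\gtrsim E^{1/s}$. Also $\varsigma_jQ(t_j)\ge-2\delta$ for each $j$.

These $k+2$ inequalities define a bounded polytope in $\mathcal Q$, because a positive combination of their left sides vanishes identically. Each vertex interpolates values $\pm2\delta$ at $k+1$ of the points. By Lagrange's formula it has norm $O(\delta E^{-k/s})$. Therefore

$$\theta\lesssim\min(E+\delta,\ \delta E^{-k/s})\lesssim\delta^{s/(s+k)}.\qquad∎$$

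## S4 Proof of Theorem 3

### S4.1 Linear functionals and the pilot

All estimators and targets are bounded, so events of probability $O(1/n)$ can be ignored. Condition on nuisance estimates satisfying (b). The bias of $\hat m[g]$ is

$$\int g(t)\,\mathbb E\Big[\frac{(\mu-\hat\mu)(\pi-\hat\pi)}{\hat\pi}(X,t)\Big]dt=O(\|g\|_1/\sqrt n).$$

Each summand has variance $O(\|g\|_2^2)$ and modulus $O(\|g\|_\infty)$. By Bernstein's inequality,

$$\Big|\hat m[g]-\int gm\Big|+\Big|\hat\ell[g]-\int g\ell\Big|\lesssim\Big(\frac{\|g\|_2}{\sqrt n}+\frac{\|g\|_\infty}n\Big)\log n.\tag{1}$$

This holds with probability $1-O(1/n)$, simultaneously over any fixed family of polynomially many functions $g$.

For $p=2$, (1) controls every entry of the normal equations. Their matrix is uniformly positive definite, so the result follows.

For the pilot, the cellwise projections approximate $m'=\gamma f$ and $\ell'=f$ to within $O(h^s)$. Their coefficients, in the rescaled basis, are estimated using functions with $\|g\|_2\lesssim h^{-3/2}$ and $\|g\|_\infty\lesssim h^{-2}$. Since $n^{-1/2}=h^{s+3/2}$ and $f,\hat f\ge1/L$, we obtain

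$$\|\hat\gamma-\gamma\|+\|\hat f-f\|\le\delta:=Ch^s\log n.\tag{2}$$

Theorem 2 now gives the cases $p<2$ and $p=\infty$.

From here on let $2<p<\infty$ and $s\ge2$, so that $1<q\le2$. Condition on a pilot satisfying (2). Since $r_p\le s$, we have $\delta=o(\theta)$ for $c_*>1$. Also $D=D(F,Q)\gtrsim\theta^p$. Our main task is to show that, uniformly over the nets,

$$|\hat S-S|=o(D).\tag{S7}$$

### S4.2 Error of the corrected score

Let $e=\gamma-\hat\gamma$ and $\rho=u(f-\hat f)+(p-1)ef$, so that $\|\rho\|\lesssim\delta$. Then

$$S=\int\varphi(u)Qw\hat f+\int G\rho+\mathrm{Rem},$$

where

$$\mathrm{Rem}=\int\{\varphi(u+e)-\varphi(u)-(p-1)N^\alpha e\}Qwf+\int\{\varphi(u)-uN^\alpha\}Qw(f-\hat f).$$

Where $|u|\le2\theta$, both integrands are $O(\delta\theta^{p-1})$. Elsewhere the second vanishes, and Taylor's theorem applies to the first. Thus

$$|\mathrm{Rem}|\lesssim\delta\theta^{p-1}+\delta^2\int N^{\alpha-1}|Q|w.$$

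The construction of $V$ is a Calderón–Zygmund stopping argument. The selected intervals have total length at most $h$, and $V=G$ outside them. In particular $V(0)=V(1)=0$. On a selected interval $I$ we have $|G-V|\le\int_I|G'|$, so Hölder's inequality gives

$$\|G-V\|_1\le h^{2-1/q}\|G'\|_q.$$

Maximality gives $\|V'\|_\infty\le2h^{-1/q}\|G'\|_q$, and Jensen's inequality gives $\|V'\|_q\le\|G'\|_q$. Together they imply $\|V'\|_2\lesssim h^{1/2-1/q}\|G'\|_q$.

Now $\rho=\{u-(p-1)\hat\gamma\}\ell'+(p-1)m'-u\hat f$. Integrating by parts shows that $\hat S$ equals $\int\varphi(u)Qw\hat f+\int V\rho$, up to errors of the form (1). Since $\|V\|\le\|V'\|_1$, multiplying $V$ by the Lipschitz function $u-(p-1)\hat\gamma$ changes the derivative bounds only by constants. Using $2-1/q=1+\beta$, we get

$$|\hat S-S|\lesssim\delta\theta^{p-1}+\delta^2\int N^{\alpha-1}|Q|w+\delta h^{1+\beta}\|G'\|_q.\tag{S8}$$

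The first term is $o(D)$. We must compare the other two with $D$.

### S4.3 Regularity of powers of the residual

The following estimate is of the type proved by Ghisi and Gobbino (2013).

**Lemma 3.** *If $\|g\|_{C^s}\lesssim1$ and $\vartheta\ge1/n$, then $\big\|\{\max(|g|,\vartheta)^\beta\}'\big\|_q\lesssim\log n$.*

*Proof.* Let $H$ range over the components of $\{g'\ne0\}$. We first show that $\sum_H\|g'\|_H^{1/(s-1)}\lesssim1$.

Put $j=\lceil s\rceil-1$, and order any finite family of components. The convex hull of $j+1$ consecutive members contains $j$ distinct zeros of $g'$. By Rolle's theorem, each of $g',\dots,g^{(j)}$ vanishes somewhere in that hull. So on the hull, $|g'|$ is at most a constant times its length to the power $s-1$. These hulls have bounded overlap, and families of at most $j$ members are trivial. This proves the bound.

Since $(\beta-1)q=-1$ and $g$ is monotone on each $H$, the $q$th power of the norm in the lemma is at most

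$$\sum_H\|g'\|_H^{q-1}\int_{|y|\le\|g\|}\frac{dy}{\max(|y|,\vartheta)}\lesssim\log n.$$

The last step uses $q-1\ge1/(s-1)$, which holds because $\beta\ge1/s$. ∎

### S4.4 Localization

We partition according to the local size of the residual, in the manner of Fefferman and Phong (1978). Take the maximal dyadic intervals $I\subset[0,1]$ with $\|N\|_I\ge|I|^s$. They partition $[0,1]$, and by maximality

$$\theta\le\|N\|_I\asymp|I|^s.$$

By the Landau–Kolmogorov inequality, $|I|^{-s}u$ has bounded $C^s$ norm once $I$ is rescaled to unit length. Hence $N\gtrsim|I|^s$ on a fixed fraction of $I$. Applying Remez's inequality to $Q$ and to $w$ gives

$$D_I:=\int_IN^\alpha Q^2w\gtrsim|I|^{s\alpha+1}\|Q\|_I^2\|w\|_I.\tag{S9}$$

Group the intervals by their length $x$ and by the dyadic number $\omega\le1$ with $\omega/2<\|w\|_I\le\omega$. Since $\|w\|_I\gtrsim|I|^{\deg w}$, there are $O(\log^2n)$ groups. Fix one, with union $\mathcal G$ and total length $W\in[x,1]$. By (S9) and Remez's inequality,

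$$D\gtrsim\theta^p+\omega x^{s\alpha}\theta^2W^{2k+1}\gtrsim\omega\theta^2\Theta^\alpha,\qquad \Theta=\max(\theta,\ x^sW^{\sigma-s}).$$

We claim that for fixed $a,b\ge0$,

$$\omega x^{s\alpha-a}W^b\lesssim D\,\theta^{-2-\tau},\qquad \tau=\max\Big\{\frac as,\ \frac{a-b+2k+1}\sigma\Big\}.\tag{S10}$$

It suffices to show $x^{s\alpha-a}W^b\lesssim\Theta^\alpha\theta^{-\tau}$. If $\tau\le\alpha$, then $\Theta^\alpha\theta^{-\tau}\ge(x^sW^{\sigma-s})^{\alpha-\tau}$, and

$$\frac{x^{s\alpha-a}W^b}{(x^sW^{\sigma-s})^{\alpha-\tau}}=x^{s\tau-a}W^{b-2k-1+(\sigma-s)\tau}\le W^{\sigma\tau-a+b-2k-1}\le1.$$

If $\tau>\alpha$, then $x^{s\alpha-a}W^b\le x^{s(\alpha-\tau)}\lesssim\theta^{\alpha-\tau}$, because $x^s\gtrsim\theta$. This proves (S10).

Below, the powers $(\log n)^C$ do not depend on $c_*$.

**The second term of (S8).** If $\alpha\le2$, Cauchy–Schwarz bounds it by $\delta^2\theta^{\alpha/2-1}D^{1/2}\lesssim(\delta/\theta)^2D=o(D)$.

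Let $\alpha>2$, so that $\kappa=3/2$. On each group, $\int_{\mathcal G}N^{\alpha-2}w\lesssim\omega x^{s\alpha-2s}W$. Apply Cauchy–Schwarz and (S10) with $(a,b)=(2s,1)$, and sum over groups. The term is at most

$$(\log n)^C\,h^{2s}\,\theta^{-\max\{2,\ 1+(s+k)/\sigma\}}D.$$

We have $2r_p\le2s$, and

$$r_p\Big(1+\frac{s+k}\sigma\Big)\le(s+\tfrac32)\,\frac{\sigma+k+s}{\sigma+k+3/2}\le2s.$$

The last inequality holds because the fraction decreases in $\sigma+k$, which is at least $s$. So the term is $o(D)$ for large $c_*$.

**The third term of (S8).** First let $\alpha<1/s$, so that $\beta=1/s$. Then $|(N^\alpha)'|\lesssim\theta^{\alpha-\beta}|(N^\beta)'|$, and Lemma 3 gives $\|G'\|_q\lesssim\theta^{p-1-1/s}\log n$. Since $\theta\ge h^s$, the term is $O(\delta\theta^{p-1}\log n)=o(D)$ for large $c_*$.

Now let $\alpha\ge1/s$, so that $\beta\le\alpha$ and $1+\beta=\kappa$. On each interval $I$ of a group, apply Lemma 3 after rescaling, and apply Markov's inequality to $Qw$. With (S9) this gives

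$$\int_I|G'|^q\lesssim(\log n)^q\,x^{1-q}\big(x^{s\alpha}\|Q\|_I\,\omega\big)^q\lesssim(\log n)^q\,x^{1-q}\big(D_I\,x^{s\alpha-1}\omega\big)^{q/2}.$$

The group has $W/x$ intervals, so $\sum_ID_I^{q/2}\le(W/x)^{1-q/2}D^{q/2}$. Since $2/q-1=3-2\kappa$,

$$\Big(\int_{\mathcal G}|G'|^q\Big)^{2/q}\lesssim(\log n)^2\,\omega x^{s\alpha-2}W^{3-2\kappa}D.$$

Apply (S10) with $(a,b)=(2,3-2\kappa)$, and sum over groups. The third term is at most

$$(\log n)^C\,h^{s+\kappa}\,\theta^{-1-\max\{1/s,\ (k+\kappa)/\sigma\}}D.$$

By the definition of $r_p$, both $r_p(1+1/s)$ and $r_p\{1+(k+\kappa)/\sigma\}$ are at most $s+\kappa$. So this term is also $o(D)$ for large $c_*$, which proves (S7).

### S4.5 Conclusion

The score $S$ is Lipschitz in $(F,Q)$, and $D$ is Lipschitz in $Q$. The mesh $n^{-p}$ of the nets is $o(\theta^p)$. At the net point nearest to $\Gamma_p$, (S7) therefore shows that the criterion $\max_Q|\hat S|/D$ is $o(1)$. The same is then true at its minimizer $\hat\Gamma_p$. Applying (S7) again,

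$$|S(\hat\Gamma_p,Q)|=o\{D(\hat\Gamma_p,Q)\}\quad\text{uniformly over }\|Q\|=\theta.\tag{S11}$$

Suppose $\|\Gamma_p-\hat\Gamma_p\|\ge\theta$, and take $Q=\theta(\Gamma_p-\hat\Gamma_p)/\|\Gamma_p-\hat\Gamma_p\|$. The function $y\mapsto S(\hat\Gamma_p+yQ,Q)$ is nonincreasing and vanishes at some $y\ge1$. By (S1),

$$S(\hat\Gamma_p,Q)\ge S(\hat\Gamma_p,Q)-S(\hat\Gamma_p+Q,Q)\gtrsim\int\big(|\gamma-\hat\Gamma_p|+|Q|\big)^\alpha Q^2w\gtrsim D(\hat\Gamma_p,Q).$$

The last step uses $N\le|\gamma-\hat\Gamma_p|+2\theta$ and $\int|Q|^pw\asymp\theta^p$. This contradicts (S11). Hence $\|\hat\Gamma_p-\Gamma_p\|<\theta=h^{r_p}(\log n)^{c_*}$ with probability $1-O(1/n)$. ∎
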